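\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\euc}{\mathbb{E}}
\newcommand{\rest}[2]{{\left.{#1}\right\vert_{{#2}}}}
\newcommand{\catzero}{\textup{\textsc{cat}(0)}}
\newcommand{\catone}{\textup{\textsc{cat}(1)}}

\begin{document}

\title[Total curvature without majorization]
{Total curvature, circumradius and asymptotic rays without majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alexander, Bishop and Ghrist used Reshetnyak majorization to prove two
theorems on the long-term behavior of curves in \catzero\ spaces. We derive
both from triangle comparison, in sharper form. An arc of length $t$ and total
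curvature $\tau(t)$ that stays within distance $c$ of its initial point
satisfies $t\le c\,(1+\tau(t))$. If the space is complete, an infinite curve of
finite total curvature $\tau_\gamma$ lies, at arclength $t$, within
$\int_0^t(\tau_\gamma-\tau(s))\,ds$ of a fixed geodesic ray with the same
initial point. We also recover their square-root estimates for discrete-time
simple pursuit.
\end{abstract}

\maketitle

\section{Introduction}\label{sec_Intro}

This paper gives short proofs of the two theorems on total curvature of
Alexander, Bishop and Ghrist \cite{ABG}. Each is obtained from an explicit
inequality.
\begin{enumerate}
\item In any \catzero\ space, the length of an arc is at most its
  \emph{circumradius} times one plus its total curvature (Theorem
  \ref{thm:radius}). The main result \cite[Theorem 4]{ABG}, on growth rates,
  can be read off from this.
\item In a complete \catzero\ space, the distance from a curve of finite total
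  curvature to a suitable \emph{geodesic ray} is bounded by integrating the
  curvature that still lies ahead (Theorem \ref{thm:ray}). This gives
  \cite[Theorem 6]{ABG}.
\end{enumerate}
Section \ref{sec_Pursuit} draws the consequences for capture and escape in
discrete-time pursuit. The continuous-time game is not considered. The three
textbook facts of comparison geometry that we need are listed in the appendix
as (A1)--(A3).

\subsection{Earlier work}

The theorems of \cite{ABG} extend Riemannian results of Dekster \cite{Dek80}
and of Langevin and Sifre \cite{LS}. Both proofs in \cite{ABG} transfer the
curve to the plane by Reshetnyak's majorization theorem \cite{Re68}. For the
first, the curve is cut into arcs of total curvature at most $\pi/2$, each arc
is majorized, and a length estimate for convex plane curves is applied. For the
second, infinitely many majorizing polygons are glued into a fan, whose
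boundary is studied by first variation. Other ways of comparing an arc with its
chord are the length estimate of Maneesawarng and Lenbury \cite{ML03} and the
recent Schur theorem of Ghomi and Stavroulakis \cite{GS}, which rests on a
refinement of majorization. Capture in pursuit games has also been treated by
way of betweenness properties \cite{KLN} and local quasi-geodesics \cite{LNP}.

Here there is no majorization, cutting, gluing or first variation. The first
theorem is a sum of one trigonometric inequality over the edges of a polygon.
The second comes from the altitude of a triangle inscribed in the curve.

Both ideas have Euclidean sources. In $\euc^n$, the bound for length by radius
and total curvature is the inequality of F\'ary and Chakerian
\cite{Fa50,Ch62,Ch64}; see \cite[Section 6]{Su08}, and the ``generalized DNA
theorem'' of \cite{PZ} for polygons. Our proof of Theorem \ref{thm:radius} is
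Chakerian's integration by parts, made discrete and combined with angle
comparison. Confining a Euclidean arc near its chord by means of an inscribed
triangle appears in \cite[Lemma 2.3]{Su08}. The construction of a ray as the
limit of a Cauchy sequence of chords is standard; compare \cite{KM99} and
\cite[Propositions 3.2 and 3.6]{LNP}.

\section{Total curvature}\label{sec_TotalCurvature}

Throughout this section, $X$ is a \catzero\ space and
$\gamma:[0,\infty)\to X$ is parametrized by arclength. The geodesic segment
from $x$ to $y$ is written $[xy]$.

\subsection{Definitions}

A polygon \emph{inscribed} in an arc joins finitely many points of the arc by
geodesics, in order, from its initial point to its endpoint. Consecutive
vertices are taken to be distinct.

\begin{definition}\label{def:tc}
If a polygon $\rho$ has angles $\beta_i$ at its interior vertices, its
\emph{total rotation} is $\tau_\rho=\sum(\pi-\beta_i)$. The \emph{total
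curvature function} $\tau(t)$ of $\gamma$ is the supremum of $\tau_\rho$ over
the polygons inscribed in $\rest{\gamma}{[0,t]}$, and
$\tau_\gamma=\lim_{t\to\infty}\tau(t)$. The \emph{circumradius function} is
$c(t)=\max_{s\le t}d(\gamma(0),\gamma(s))$.
\end{definition}

In \cite{ABG}, total curvature is the $\limsup$ of $\tau_\rho$ as the mesh
tends to $0$. As is noted there, this equals the supremum, since in a \catzero\
space inscribing one polygon in another does not increase total rotation
\cite{AB98}.

\subsection{Length and circumradius}

\begin{theorem}\label{thm:radius}
In any \catzero\ space, and for all $t>0$,
\begin{equation}\label{eq:radius}
t\le c(t)\bigl(1+\tau(t)\bigr).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\gamma$ is unbounded whenever $\liminf_{t\to\infty}\tau(t)/t=0$;
\item[(b)] $c\in\Omega(t^{1-a})$ whenever $\tau\in O(t^a)$ with $0<a<1$.
\end{enumerate}
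\end{theorem}

\begin{ex}
Geodesics give equality in (\ref{eq:radius}). A plane curve that follows a
radius of the unit circle and then winds around the circle has $c(t)=1$ and
$\tau(t)=t-1+\pi/2$ for $t>1$. So the coefficient of $\tau(t)$ cannot be
lowered either.
\end{ex}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
Let $\rho$ be inscribed in $\rest{\gamma}{[0,t]}$, with vertices
$o=x_0,x_1,\dots,x_n$, and set $r_i=d(o,x_i)\le c(t)$. Let $\varphi_i$ and
$\psi_i$ be the angles that $[x_io]$ makes at $x_i$ with the preceding and
following edges. (If $x_i=o$, take both to be $\pi/2$.)

A side of a Euclidean triangle is the sum of the signed projections onto it of
the other two sides. The angles of $\triangle\,ox_{i-1}x_i$ are at most those
of its model triangle (A1), so
\begin{equation}\label{eq:edge}
d(x_{i-1},x_i)\le r_{i-1}\cos\psi_{i-1}+r_i\cos\varphi_i .
\end{equation}
(If one end of the edge is $o$, the angle at the other end is $0$ and equality
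holds.) At an interior vertex, $\varphi_i+\psi_i\ge\beta_i$ by (A2), and hence
\[
\cos\varphi_i+\cos\psi_i
=2\cos\frac{\varphi_i+\psi_i}{2}\,\cos\frac{\varphi_i-\psi_i}{2}
\le 2\cos\frac{\beta_i}{2}\le\pi-\beta_i .
\]
Since $r_0=0$, summing (\ref{eq:edge}) over the edges gives
\[
\operatorname{length}(\rho)\le r_n+\sum_{i=1}^{n-1}r_i(\pi-\beta_i)
\le c(t)\bigl(1+\tau(t)\bigr).
\]
The supremum of the left side over all $\rho$ is $t$, which proves
(\ref{eq:radius}).

If $c\le R$, then $\tau(t)/t\ge 1/R-1/t$, giving (a). If $\tau(t)\le At^a$,
then $c(t)\ge t/(1+At^a)$, giving (b).
\end{proof}

\subsection{Asymptotic rays}

Following \cite{ABG}, we call $\gamma$ \emph{asymptotic} to a geodesic ray
$\sigma$ if $d(\gamma(t),\sigma)$ is bounded. When $\tau_\gamma<\infty$, we fix
a point $p\in X$ and put
\[
h(t)=d(p,\gamma(0))+\int_0^t\bigl(\tau_\gamma-\tau(s)\bigr)\,ds .
\]
The integrand decreases to $0$, so $h$ is nondecreasing and $h\in o(t)$.

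\begin{theorem}\label{thm:ray}
Suppose $X$ is complete and $\tau_\gamma<\infty$. From every point $p$ there
issues a geodesic ray $\sigma$ with
\begin{equation}\label{eq:ray}
d(\gamma(t),\sigma)\le h(t)\qquad\text{for all }t\ge0 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $d(\gamma(t),\sigma)\in o(t)$;
\item[(b)] $c\in\Omega(t)$, and this holds without completeness;
\item[(c)] $\gamma$ is asymptotic to $\sigma$ if
  $\int_0^\infty(\tau_\gamma-\tau(s))\,ds<\infty$.
\end{enumerate}
\end{theorem}

We first prove (\ref{eq:ray}) with a chord in place of the ray.

\begin{lemma}\label{lem:chord}
If $\tau_\gamma<\infty$ and $0\le t\le T$, then
$d\bigl(\gamma(t),[p\,\gamma(T)]\bigr)\le h(t)$.
\end{lemma}

\begin{proof}
For $0\le s<s'\le T$, write $x=\gamma(s)$, $y=\gamma(s')$, $z=\gamma(T)$ and
$\theta=\tau_\gamma-\tau(s)$. We claim that some $w\in[xz]$ satisfies
\begin{equation}\label{eq:altitude}
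d(y,w)\le\theta\,d(x,y).
\end{equation}
This is trivial if $\theta\ge1$ or $y\in\{x,z\}$. Otherwise, appending $y$ and
$z$ to the polygons inscribed in $\rest{\gamma}{[0,s]}$ shows that
$\tau(s)+(\pi-\angle xyz)\le\tau_\gamma$. Thus the model triangle of
$\triangle xyz$ has angle at least $\pi-\theta>\pi/2$ at $\tilde y$, and so
angle at most $\theta$ at $\tilde x$. The altitude from $\tilde y$ therefore
ends on the opposite side and has length at most $d(x,y)\sin\theta$. By (A1),
the point $w$ corresponding to its foot satisfies (\ref{eq:altitude}).

Let $f$ be the distance to $[pz]$. Since $f$ is convex (A3) and $f(z)=0$, we
have $f(w)\le f(x)$. Hence $f(y)\le f(x)+d(y,w)$, and (\ref{eq:altitude}) gives
\[
f(\gamma(s'))-f(\gamma(s))\le(s'-s)\bigl(\tau_\gamma-\tau(s)\bigr).
\]
Sum over a partition of $[0,t]$, let the mesh tend to $0$, and use
$f(\gamma(0))\le d(p,\gamma(0))$.
\end{proof}

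\begin{proof}[Proof of Theorem \ref{thm:ray}]
By (\ref{eq:radius}), $c(t)\ge t/(1+\tau_\gamma)$, which is (b). Since
$h\in o(t)$, it follows that there are times $T_n$ increasing to $\infty$ for
which the distances $R_n=d(p,\gamma(T_n))$ satisfy $R_n\to\infty$ and
$h(T_n)/R_n\to0$: take a subsequence of times $T_n\le n$ at which $c(n)$ is
attained.

Let $\sigma_n$ be the unit-speed geodesic from $p$ to $\gamma(T_n)$. For $m>n$,
the distance to $\sigma_m$ is convex along $\sigma_n$, vanishes at $p$, and is
at most $h(T_n)$ at the other end by Lemma \ref{lem:chord}. So for
$u\le\min(R_n,R_m)$, the point $\sigma_n(u)$ is within $u\,h(T_n)/R_n$ of some
$\sigma_m(v)$. The same quantity bounds $|u-v|$, because $u$ and $v$ are the
distances of these two points from $p$. Therefore
\[
d(\sigma_n(u),\sigma_m(u))\le 2u\,h(T_n)/R_n .
\]
By completeness, the $\sigma_n$ converge to a geodesic ray $\sigma$, uniformly
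on bounded intervals.

Now fix $t$. For large $n$, Lemma \ref{lem:chord} provides a point
$\sigma_n(u_n)$ within $h(t)$ of $\gamma(t)$. The $u_n$ are bounded by
$d(p,\gamma(t))+h(t)$, so (\ref{eq:ray}) follows in the limit. Parts (a) and
(c) are immediate from (\ref{eq:ray}).
\end{proof}

\begin{remark}
Completeness is not written in the statement of \cite[Theorem 6]{ABG}, but it
is used there to take a limit of segments, and it cannot be omitted. Let $X$ be
the open upper half-plane together with the origin $p$. This is a convex subset
of $\euc^2$, and the curve $\gamma(t)=(t,1)$ diverges linearly from every ray
of $X$ through $p$.
\end{remark}

\section{Simple pursuit}\label{sec_Pursuit}

We recall the discrete-time game of \cite{ABG}, with step size $D>0$. From
positions $P_i$ and $E_i$ at distance $L_i>D$, the pursuer advances a distance
$D$ along $[P_iE_i]$ to $P_{i+1}$, while the evader moves to any $E_{i+1}$
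within $D$ of $E_i$. By the triangle inequality, $L_{i+1}\le L_i$. The
\emph{evader wins} if play continues forever and $L=\lim L_i>D$; this is the
criterion used in the proofs of \cite{ABG}. Otherwise the pursuer wins. Joining
successive positions by geodesics, each traversed in time $D$, gives the
pursuit and evader curves.

The next estimate is \cite[Theorems 10 and 13]{ABG}. We keep the idea of its
proof, which is to sum the squares of the angles, and only shorten the
trigonometry. The total curvature of a polygon in a \catone\ space is again its
total rotation \cite{ML03}.

\begin{theorem}\label{thm:pursuit}
Suppose the evader wins, either in a \catzero\ space or in a \catone\ space
with $L_0<\pi$. Then the pursuit curve has $\tau\in O(t^{1/2})$.
\end{theorem}

\begin{proof}
Rescaling reduces the first case to the second. The sides of
$\triangle P_{i+1}E_iE_{i+1}$ are $a=L_i-D$, $b=L_{i+1}$ and $e\le D$, so its
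perimeter is less than $2\pi$. Let $\alpha_i$ be its spherical model angle at
$P_{i+1}$. Since $P_{i+1}$ is interior to $[P_iE_i]$, (A1) and (A2) show that
the pursuit curve turns through at most $\alpha_i$ at $P_{i+1}$. By the law of
cosines,
\[
2\sin a\,\sin b\,\sin^2\frac{\alpha_i}{2}=\cos(b-a)-\cos e
\le e-|b-a|\le L_i-L_{i+1}.
\]
Both $a$ and $b$ lie in $[L-D,L_0]\subset(0,\pi)$, and the right side
telescopes, so $S=\sum\alpha_i^2$ is finite. Fewer than $t/D$ turns occur
before time $t$, and the Cauchy--Schwarz inequality gives
$\tau(t)\le\sqrt{St/D}$.
\end{proof}

Theorem \ref{thm:radius} now yields \cite[Corollary 11]{ABG}, together with the
capture assertion of \cite[Theorem 8]{ABG}.

\begin{cor}
If the evader wins in a \catzero\ space, then the evader curve has circumradius
in $\Omega(t^{1/2})$. In particular, the pursuer wins in every bounded
\catzero\ space.
\end{cor}

\begin{proof}
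Theorems \ref{thm:pursuit} and \ref{thm:radius}(b) give this growth for the
pursuit curve. Each point of that curve up to time $t$ lies on some $[P_iE_i]$
with $iD\le t$, and hence within $L_0$ of $E_i$. So the circumradius of the
pursuit curve exceeds that of the evader curve by at most $2L_0$.
\end{proof}

\appendix

\section{Background}

The \emph{model triangle} of a geodesic triangle has the same side lengths. It
is drawn in $\euc^2$ for a \catzero\ space, and in the unit sphere for a
\catone\ space, where the perimeter must be less than $2\pi$. The following
facts are in \cite{BH99}.

\begin{enumerate}
\item[(A1)] Distances between points of a triangle, and the angles of the
  triangle, are at most the corresponding quantities in the model triangle
  (II.1.1 and II.1.7). A \catzero\ space, however rescaled, is also \catone\
  (II.1.12).
\item[(A2)] Angles between geodesics issuing from one point satisfy the
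  triangle inequality (I.1.14). The two parts into which an interior point
  divides a geodesic make an angle $\pi$.
\item[(A3)] In a \catzero\ space, the distance to a geodesic segment is a
  convex function along every geodesic (II.2.5).
\end{enumerate}

\end{document}
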